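\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mml}{\ensuremath{\mu\mathsf{GML}}}
\newcommand{\mmlE}{\ensuremath{\mu\mathsf{GML}^{\mathsf E}}}
\newcommand{\col}{\mathit{col}}
\newcommand{\unf}{\mathit{unf}}
\newcommand{\nats}{\mathbb N}
\newcommand{\reals}{\mathbb R}
\newcommand{\bools}{\mathbb B}
\newcommand{\cons}{\mathsf{cons}}
\newcommand{\nil}{\mathsf{nil}}

\title{The Exact Expressive Power of Halting Recurrent GNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A halting recurrent graph neural network (GNN) is not told the size of its input, and stops in the first round in which all nodes agree to stop. Bollen et al.\ showed that these networks express the graded $\mu$-calculus and are invariant under total surjective graded bisimulations. We prove that this invariance is their only structural limitation. With sum aggregation, ReLU and rational parameters, they express exactly the computable invariant node classifiers. With one real number in the initial vector, they express all invariant classifiers. A node's output can thus depend on parts of the graph from which no message reaches it, because the halting time can encode the entire graph up to bisimilarity. We also determine the cost. Polynomially many rounds suffice for every polynomial-time classifier invariant under graded bisimilarity, while the worst case over all expressible classifiers is $2^{\Theta(n^2)}$ rounds on graphs with $n$ nodes. Finally, we settle a question of Bollen et al.: within monadic second-order logic, halting recurrent GNNs express exactly the graded $\mu$-calculus with the global modality.
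\end{abstract}

\section{Introduction}

A graph neural network (GNN) keeps a feature vector at every node of a graph and updates it, round after round, from the vectors at the node's neighbors. For a fixed number of rounds, the resulting node classifiers are closely tied to logic: the first-order ones are exactly those of graded modal logic \citep{barcelo}. A \emph{recurrent} GNN repeats one layer for a number of rounds that varies with the input. Its power then depends on the rule that says when to read the answer.

\citet{bollen} introduced a rule that needs no knowledge of the graph size. Every node has a halting bit, and the run ends in the first round in which this bit is set everywhere. A network is \emph{halting} if such a round exists on every finite graph. They proved that halting GNNs express the graded $\mu$-calculus \mml, even when the networks are \emph{simple}, that is, built from sum aggregation and ReLU. They also showed that the classifiers of halting GNNs are invariant under total surjective graded bisimulations. We call such classifiers \emph{invariant}.

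Where between these two bounds does the model lie? Bollen et al.\ asked this for classifiers definable in monadic second-order logic (MSO). They suggested an approach for strongly connected graphs and left the general case wide open.

A small example shows what is at stake. In round one, let the nodes labeled $p$ refuse to halt, let the others agree, and let every node output $0$. In round two, let every node agree and output $1$. This network sends no useful messages, yet every node correctly reports whether $p$ occurs somewhere in the graph. The information is carried by the halting time. This channel looks narrow, since it can be used only once and nothing can be computed afterwards. We show that it can carry the whole graph, up to bisimilarity. Our results are as follows.

\begin{enumerate}
\item \emph{Completeness} (Theorem~\ref{thm:main}). Halting GNNs, and already the simple ones, express exactly the invariant classifiers. Simple halting GNNs with rational parameters express exactly the computable invariant classifiers.
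\item \emph{Halting time} (Theorems~\ref{thm:poly} and~\ref{thm:tight}). We characterize what these rational networks express in polynomially many rounds. This includes every polynomial-time classifier invariant under graded bisimilarity, of which the \mml\ classifiers are a special case. For arbitrary invariant classifiers, $2^{O(n^2)}$ rounds suffice with real parameters, and $2^{\Omega(n^2)}$ rounds can be necessary.
\item \emph{Logic} (Theorem~\ref{thm:mso}). The MSO classifiers of halting GNNs are exactly those of \mml\ with the global modality. All of them can be computed in polynomially many rounds.
\end{enumerate}

We use the model of Bollen et al.\ unchanged: directed graphs, one iterated layer, no global readout and no size information. One difference in resources should be noted. Their construction stores small integers, whereas our rational networks store numbers whose bit length may grow linearly with the number of rounds.

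The proof treats a run as a sequence of ballots in which every node has a veto. All nodes enumerate the finite graphs in order of size, and a node vetoes a proposed graph if it is bisimilar to none of that graph's nodes. The first proposal to pass turns out to be equivalent to the input. To cast these votes, a node must know its own bisimilarity type, and in general it can never be sure of it. We therefore give a test that is unreliable at any single node but conclusive when it succeeds at all nodes. The same unanimous vote then certifies the local information and selects the global information. It remains to carry this out with sums and ReLU, keeping all nodes in step although they know no bound on the size or the degrees.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:model} recalls the model and introduces voting schemes. Sections~\ref{sec:main}, \ref{sec:time} and~\ref{sec:mso} prove the three results, and Section~\ref{sec:conclusion} concludes. One proof about MSO is given in the Appendix.

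\section{Related work}\label{sec:related}

The closest completeness theorem is that of \citet{rg}. Their recurrent GNNs receive the graph size as input. They compute all computable functions of the size and of a node's color-refinement type, with polynomial overhead. In that model each node stops on its own, and the size input cannot be dropped. We show that global halting replaces the size input, again with polynomial overhead, for every classifier that depends on the type alone. Global halting also gives access to unreachable parts of the graph, for which they need a global readout. The size itself is not invariant and remains unavailable to us. We follow them in storing colors as acyclic graphs, in reconstructing a graph from colors, and in using the stack encoding of \citet{ss}.

\citet{pflueger} obtain all classifiers invariant under graded bisimilarity using arbitrary aggregation and combination functions, with acceptance by eventual stabilization. \citet{ahvonen} characterize recurrent GNNs that accept by reaching a designated vector. \citet{bv} show that, on undirected graphs, converging GNNs match those halting GNNs that are invariant under graded bisimilarity. \citet{bonet} studies set-based aggregation, and \citet{barlag} relate recurrent GNNs to recurrent arithmetic circuits. See \citet{survey} for a survey. To our knowledge, no exact characterization of the halting model of Bollen et al.\ was known.

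Several of our ideas have precedents in distributed computing. Anonymous nodes reconstruct the quotient of their network in the work of \citet{boldi}. \citet{fhk} use a description of the network as a certificate that all nodes must accept. \citet{fl} convey information by waiting. Our lower bound adapts an argument for communication with clocks and for rectangle overlays \citep{iw,pss}.

Our MSO theorem rests on the algebraic theorem with which \citet{cdk} proved the finite Janin--Walukiewicz theorem. The other results do not use it. Over possibly infinite neighborhood structures, \citet{esv} gave a characterization with global modalities analogous to ours.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Graphs and classifiers.}
Let $\bools=\{0,1\}$ and fix a finite set $X$ of labels. Graphs are finite, nonempty, directed and $X$-labeled, and may have loops. We write $|G|$ for the number of nodes of $G$, $G(v)$ for the label of $v$, and $E_G(v)$ for its set of out-neighbors. A \emph{classifier} $C$ assigns a value $C(G,v)\in\bools$ to every graph $G$ and node $v\in G$.

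\smallskip\noindent\textbf{Graded bisimulation.}
A relation $Z$ between the nodes of $G$ and $H$ is a \emph{graded bisimulation} if for every $(v,w)\in Z$ we have $G(v)=H(w)$ and $Z$ contains a bijection from $E_G(v)$ to $E_H(w)$. We write $(G,v)\sim(H,w)$, and call the nodes \emph{bisimilar}, if some graded bisimulation contains $(v,w)$. This is an equivalence relation, and between any two graphs it is the largest graded bisimulation. If a set $U$ of nodes is closed under out-neighbors, then the induced subgraph $G[U]$ satisfies $(G[U],v)\sim(G,v)$ for all $v\in U$.

Write $G\sqsubseteq H$ if every node of $G$ is bisimilar to a node of $H$. Write $G\equiv H$ if $G\sqsubseteq H$ and $H\sqsubseteq G$. Thus $G\equiv H$ holds exactly when there is a total surjective graded bisimulation between $G$ and $H$.

\begin{definition}
A classifier $C$ is \emph{local} if $(G,v)\sim(H,w)$ implies $C(G,v)=C(H,w)$. It is \emph{invariant} if this implication holds whenever $G\equiv H$.
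\end{definition}

A local classifier may depend on nodes at any distance from $v$, provided that they are reachable from $v$.

\smallskip\noindent\textbf{Colors.}
Let $\col_0(v)=G(v)$ and
\[
\col_{i+1}(v)=\bigl(\col_i(v),\ \{\!\!\{\col_i(w)\mid w\in E_G(v)\}\!\!\}\bigr),
\]
where double braces denote a multiset. For $i\ge|G|$, the maps $\col_i$ and $\col_{i+1}$ induce the same partition of $G$, whose classes are the bisimilarity classes. In particular, bisimilarity is decidable in polynomial time. We store a color as an acyclic graph with one vertex for each distinct color nested in it, writing multiplicities in unary. Colors in this form can be compared and combined in polynomial time, by identifying equal vertices level by level.

\section{Halting recurrent GNNs and voting schemes}\label{sec:model}

We recall the definitions of \citet{bollen}. A \emph{recurrent GNN} of dimension $d$ consists of an initialization $\mathrm{In}\colon X\to\reals^d$, an aggregation function $\mathrm{Agg}$, a combination function $\mathrm{Comb}$, and two functions $\mathrm{Hlt},\mathrm{Out}\colon\reals^d\to\bools$. On a graph $G$ it computes the vectors $h_0(v)=\mathrm{In}(G(v))$ and
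\[
h_{t+1}(v)=\mathrm{Comb}\bigl(h_t(v),\ \mathrm{Agg}\{\!\!\{h_t(w)\mid w\in E_G(v)\}\!\!\}\bigr).
\]
Its \emph{halting time} on $G$ is the least $t$ such that $\mathrm{Hlt}(h_t(v))=1$ for all $v$. The network is \emph{halting} if this $t$ exists for every $G$, and it then defines the classifier $(G,v)\mapsto\mathrm{Out}(h_t(v))$.

The network is \emph{simple} if $\mathrm{Agg}$ is summation, $\mathrm{Comb}$ is a feedforward ReLU network, and each of $\mathrm{Hlt}$ and $\mathrm{Out}$ tests whether a fixed coordinate is positive. We call it \emph{rational} if it is simple and all weights, biases and initial vectors are rational.

The next definition keeps the halting rule and abstracts from message passing.

\begin{definition}[Voting scheme]
A \emph{voting scheme} $\beta$ assigns a value $\beta_t(G,v)\in\{0,1,\bot\}$ to every $t\in\nats$ and pointed graph $(G,v)$. We read $\bot$ as a veto, and say that $t$ \emph{passes} on $G$ if no node of $G$ vetoes it. We require that
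\begin{enumerate}
\item $(G,v)\sim(H,w)$ implies $\beta_t(G,v)=\beta_t(H,w)$; and
\item on every graph $G$ some index passes.
\end{enumerate}
The least passing index is denoted by $\tau(G)$. The scheme \emph{defines} the classifier $(G,v)\mapsto\beta_{\tau(G)}(G,v)$.
\end{definition}

A scheme is \emph{efficient} if $\beta_t(G,v)$ is computable in time polynomial in $t+|G|$. It is \emph{efficient with advice} if this holds when the algorithm is also given the first $t$ letters of a fixed infinite binary word.

\begin{proposition}\label{prop:easy}
Every halting GNN defines the same classifier as a voting scheme whose $\tau$ is the network's halting time. For a rational GNN the scheme is efficient. Every voting scheme defines an invariant classifier.
\end{proposition}

\begin{proof}
Let $\beta_t(G,v)$ be $\mathrm{Out}(h_t(v))$ if $\mathrm{Hlt}(h_t(v))=1$, and $\bot$ otherwise. By induction on $t$, bisimilar nodes have equal vectors, so this is a voting scheme. For a rational network there are constants $c,D$ such that all numbers computed in round $t$ are multiples of $D^{-(t+1)}$ of absolute value at most $(c|G|)^{t+1}$. Hence $t$ rounds can be simulated in polynomial time. Finally, if $G\equiv H$, then in any scheme the same indices pass on $G$ and on $H$. So $\tau(G)=\tau(H)$, and invariance follows.
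\end{proof}

\section{From invariant classifiers to halting recurrent GNNs}\label{sec:main}

Our main theorem is the converse of the invariance result of Bollen et al.

\begin{theorem}\label{thm:main}
Let $C$ be a classifier.
\begin{enumerate}
\item $C$ is definable by a halting GNN if and only if it is invariant. In that case it is definable by a simple halting GNN.
\item $C$ is definable by a rational halting GNN if and only if it is invariant and computable.
\end{enumerate}
\end{theorem}

Section~\ref{sec:encode} turns an invariant classifier into a voting scheme. The rest of the proof turns voting schemes into networks. Section~\ref{sec:settle} gives the test that certifies the nodes' local information. Section~\ref{sec:alg} combines the test and the scheme into a distributed algorithm, and Section~\ref{sec:impl} implements this algorithm in one simple layer.

\subsection{Encoding the graph in the halting time}\label{sec:encode}

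Let $B_0,B_1,\dots$ list all graphs whose node set has the form $\{1,\dots,m\}$, ordered by size and then lexicographically.

\begin{lemma}\label{lem:first}
For every graph $G$ there is a least $i$ with $G\sqsubseteq B_i$. It satisfies $|B_i|\le|G|$ and $G\equiv B_i$.
\end{lemma}

\begin{proof}
An isomorphic copy of $G$ is in the list, so $i$ exists and $|B_i|\le|G|$. Let $U$ be the set of nodes of $B_i$ that are bisimilar to a node of $G$. It is nonempty and closed under out-neighbors, so $G\sqsubseteq B_i[U]$. If $U$ omitted a node, then a copy of $B_i[U]$ would precede $B_i$, contrary to the choice of $i$. Hence $B_i\sqsubseteq G$.
\end{proof}

Each node can veto a proposal that omits its own type, but no node can object to a superfluous type. The order of the proposals makes the second kind of objection unnecessary.

\begin{proposition}\label{prop:scheme}
Every invariant classifier $C$ is defined by a voting scheme that is efficient with advice and satisfies $\tau(G)\le2^{O(|G|^2)}$. If $C$ is computable, then it is also defined by an efficient voting scheme.
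\end{proposition}

\begin{proof}
The \emph{record} of $B_i$ is a self-delimiting binary encoding, of length $O(|B_i|^2)$, of its adjacency matrix, its labels, and the values $C(B_i,w)$ for $w\in B_i$. Let $A$ be the concatenation of all records, in order.

For the first claim, take $A$ as the advice, and let $t_i$ be the position at which the record of $B_i$ ends. For the second claim, take a Turing machine that prints $A$, and let $t_i$ be the step at which it completes this record. In both cases $t_0<t_1<\cdots$. Given $t$, we can decide in time polynomial in $t$ whether $t$ is some $t_i$, and if so obtain the record, whose length is at most $t$. Define
\[
\beta_t(G,v)=
\begin{cases}
C(B_i,w)&\text{if $t=t_i$ and $(G,v)\sim(B_i,w)$ for some $w$},\\
\bot&\text{otherwise.}
\end{cases}
\]
The choice of $w$ does not matter, because $C$ is invariant. The value depends only on $t$ and on the bisimilarity class of $(G,v)$, and it is computable in time polynomial in $t+|G|$.

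The passing indices are the $t_i$ with $G\sqsubseteq B_i$. By Lemma~\ref{lem:first} there is a least one, and it satisfies $G\equiv B_i$. Invariance now gives $\beta_{\tau(G)}(G,v)=C(G,v)$. The bound on $\tau$ in the first claim holds because the records of all graphs with at most $n$ nodes have total length $2^{O(n^2)}$.
\end{proof}

\subsection{Certifying the local information}\label{sec:settle}

To evaluate $\beta_t(G,v)$, a node needs some pointed graph bisimilar to $(G,v)$. Fix $k\ge1$ and define
\[
R_0(v)=\{\col_{k+1}(v)\},\qquad
R_{j+1}(v)=R_j(v)\cup\bigcup_{w\in E_G(v)}R_j(w).
\]
So $R_j(v)$ collects the $(k+1)$-colors of the nodes within distance $j$ from $v$. Its elements are pairs $(c,M)$, where $c$ is a $k$-color and $M$ is a multiset of $k$-colors.

\begin{definition}
A node $v$ is \emph{$k$-settled} if
\begin{enumerate}
\item $R_{k+1}(v)=R_k(v)$; and
\item $R_k(v)$ is the graph of a function $c\mapsto M_c$ whose domain contains every color that occurs in some $M_c$.
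\end{enumerate}
\end{definition}

For a $k$-settled node $v$ we define a pointed graph $(Q_v,q_v)$. Let $\Delta$ be the maximum of $1$ and all multiplicities $M_c(d)$. The nodes of $Q_v$ are the pairs $(c,i)$ with $c$ in the domain of the function and $1\le i\le\Delta$. The node $(c,i)$ has the label recorded in $c$, and has an edge to $(d,j)$ exactly when $j\le M_c(d)$. We put $q_v=(\col_k(v),1)$. This graph is computable in polynomial time from $R_k(v)$ and $\col_k(v)$.

A settled node may have the wrong graph. For instance, the first node of a long, uniformly labeled path is $k$-settled and takes itself for a loop. But some other node is then unsettled, as we now show.

\begin{lemma}\label{lem:settled}
If $k\ge|G|$, then every node is $k$-settled. If every node is $k$-settled, then $(Q_v,q_v)\sim(G,v)$ for every $v$.
\end{lemma}

\begin{proof}
Let $k\ge|G|$. Every node reachable from $v$ is within distance $k$. This gives the first condition and the requirement on the domain. Moreover $\col_k$ determines $\col_{k+1}$ on $G$, so $R_k(v)$ is the graph of a function.

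Now suppose that every node is $k$-settled. Then $R_{k+1}=R_k$ at all nodes, and the recursion gives $R_j=R_k$ for all $j\ge k$. Hence $R_k(v)$ contains $\col_{k+1}(w)$ for every $w$ reachable from $v$. If such a $w$ has $k$-color $c$, it therefore has exactly $M_c(d)$ out-neighbors of $k$-color $d$, for each $d$. The node $(c,i)$ has the same label as $w$, and exactly $M_c(d)$ out-neighbors with first component $d$. So the relation that pairs each reachable $w$ with all nodes $(\col_k(w),i)$ is a graded bisimulation.
\end{proof}

\subsection{The voting algorithm}\label{sec:alg}

Let $\beta$ be a voting scheme that is efficient, possibly with advice. We describe a synchronous algorithm with two primitives. In an \emph{exchange}, every node publishes a bit string and receives the multiset of its out-neighbors' strings. In a \emph{ballot}, every node either vetoes or offers an output. The algorithm stops at the first ballot without a veto.

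If $|G|\le k$, then a color of level at most $k+1$ has at most $k(k+2)$ distinct colors nested in it, all multiplicities are at most $k$, and each set $R_j(v)$ has at most $k$ elements. We can thus fix a polynomial $\ell$ such that all these colors and sets have encodings of at most $\ell(k)$ bits whenever $|G|\le k$.

The algorithm runs in stages $k=1,2,\dots$. A node may \emph{give up} for the current stage. It then keeps to the timetable, publishes dummy messages, and vetoes every ballot of that stage. In stage $k$, node $v$ does the following.
\begin{enumerate}
\item It gives up if it has more than $k$ out-neighbors.
\item It computes $\col_1(v),\dots,\col_{k+1}(v)$ in $k+1$ exchanges, and then $R_1(v),\dots,R_{k+1}(v)$ in $k+1$ further exchanges. It gives up if it receives a dummy or malformed message, or if one of its values needs more than $\ell(k)$ bits.
\item It gives up unless these values show it to be $k$-settled. Otherwise it builds $(Q_v,q_v)$ and computes $\beta_t(Q_v,q_v)$ for $0\le t\le k$.
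\item It takes part in $k+1$ ballots, casting $\beta_0(Q_v,q_v),\dots,\beta_k(Q_v,q_v)$ in this order.
\end{enumerate}

\begin{proposition}\label{prop:alg}
On every graph $G$ the algorithm stops no later than in stage $\max(|G|,\tau(G))$, and every node $v$ outputs $\beta_{\tau(G)}(G,v)$.
\end{proposition}

\begin{proof}
Call a stage \emph{valid} if no node gives up in it. Nodes give up only before the ballots, so the algorithm cannot stop in an invalid stage. In a valid stage $k$, all colors and sets are computed correctly and all nodes are $k$-settled. By Lemma~\ref{lem:settled}, node $v$ then casts $\beta_0(G,v),\dots,\beta_k(G,v)$. So a valid stage stops the algorithm exactly when $k\ge\tau(G)$, and it does so at ballot $\tau(G)$.

It remains to see that every stage $k\ge|G|$ is valid. As long as no node has given up, all values are correct. By the choice of $\ell$ and by Lemma~\ref{lem:settled}, correct values give no node a reason to give up.
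\end{proof}

\subsection{Implementing the voting algorithm in a simple GNN}\label{sec:impl}

We go through an intermediate model. A \emph{node machine} has a finite control, finitely many binary stacks, and an integer counter $r$. Some control states are marked \emph{signalling}, some \emph{halting} and some \emph{accepting}; these marks may overlap, and a halting state may be left again. One copy of the machine runs at every node. Its initial state is determined by the node's label, its counter is $0$, and its stacks are empty, except that one stack may hold a fixed infinite word.

All copies move synchronously. A move depends on the control state, on the top symbol or emptiness of each stack, and on whether more than $r$ out-neighbors are in a signalling state. It changes the state, adds $-1$, $0$ or $1$ to $r$, and pushes a bit onto, pops, or keeps each stack.

\begin{lemma}\label{lem:relu}
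Every node machine is simulated, move by move, by a simple recurrent GNN in which $\mathrm{Hlt}$ and $\mathrm{Out}$ indicate the halting and accepting states. All parameters are rational, except possibly for the initial coordinate that holds the infinite word.
\end{lemma}

\begin{proof}
The feature vector holds a one-hot encoding of the state, a bit for each of the three marks, the counter, and one number for each stack. Following \citet{ss}, a finite or infinite stack content $w_1w_2\cdots$, with $w_1$ on top, is stored as
\[
e=\sum_i(2w_i+1)4^{-i}\in[0,1].
\]
Let $\sigma(z)=\mathrm{ReLU}(z)-\mathrm{ReLU}(z-1)$. Then $\sigma(4e)$ indicates whether the stack is nonempty, and $u=\sigma(4e-2)$ is its top bit. Sum aggregation supplies the number $s$ of signalling out-neighbors, and $\sigma(s-r)$ indicates whether $s>r$.

The move is a function of finitely many bits, so a ReLU network with integer weights computes the next state, its marks, and the increment of $r$. For each stack it also computes a bit $g_o$ per operation $o$, equal to $1$ exactly for the chosen operation. The results $f_o$ of keeping the stack, pushing $b$, and popping are $e$, $(e+2b+1)/4$ and $4e-2u-1$. All are at most $1$. Hence the new stack value is $\sum_o\sigma(f_o+g_o-1)$. Together these computations form a feedforward ReLU network.
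\end{proof}

\begin{proposition}\label{prop:compile}
The classifier of an efficient voting scheme is defined by a rational halting GNN whose halting time is polynomial in $|G|+\tau(G)$. For a scheme that is efficient with advice, the same holds with a simple halting GNN.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:relu} and Proposition~\ref{prop:alg}, it suffices to run the voting algorithm on a node machine, using a number of moves polynomial in $k$ for stage $k$. Stacks simulate Turing machine tapes with constant overhead. The advice is kept on the infinite stack, from which one letter is copied in each stage. We must implement the exchanges and keep the nodes in step.

\smallskip\noindent\emph{Exchanges.}
Suppose that all nodes hold their signals fixed for a while. By raising $r$ from $0$ to $k$ and lowering it again, a node learns the number of signalling out-neighbors, or learns that it exceeds $k$. Call this a \emph{count}. At the start of a stage all nodes signal, so one count yields the out-degree $\delta$ or shows that $\delta>k$.

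Represent a message, prefixed with a $1$, as an integer $m<2^{\ell(k)+1}$, and represent the dummy message by $0$. For each $1\le j\le k$ and each position $0\le i<k(\ell(k)+1)$, every node signals bit $i$ of $m^j$, and a count is taken. A node with $\delta\le k$ thereby obtains the power sums
\[
p_j=\sum_{w\in E_G(v)}m_w^{\,j}\qquad(1\le j\le k).
\]
Power sums are a familiar encoding of multisets \citep{zaheer}. From $p_1,\dots,p_\delta$, Newton's identities give the coefficients of $\prod_w(z-m_w)$. Factoring this polynomial over the rationals \citep{lll} yields the messages with their multiplicities. All this takes time polynomial in $k$.

\smallskip\noindent\emph{Timing.}
Divide stage $k$ into polynomially many \emph{slots}, in the same way at every node. Each slot has one task: a local computation, setting the signal, a count during which the signal is held, or preparing a ballot. Because of the rules for giving up, a node only handles data of size polynomial in $k$, whatever the graph and whatever it receives. So there is a polynomial $b$ such that every task of stage $k$ takes at most $b(k)$ moves.

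The machine is the product of a \emph{worker} and a \emph{clock}, which run in parallel on separate stacks. The clock ignores the label, the neighbors and the worker. It marks the end of each slot by entering a tick state for one move. It spaces the ticks so that every slot of stage $k$ lasts more than $b(k)+1$ moves, and at most polynomially many. Thus all nodes tick simultaneously. The worker performs the task of the slot and waits for the tick.

A state is halting if the clock is ticking and the worker is waiting with a prepared ballot other than $\bot$. It is accepting if that ballot is $1$. All nodes are then in halting states at the same time exactly at the ballots without a veto.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Halting GNNs define invariant classifiers by Proposition~\ref{prop:easy}. The classifier of a rational one is computed by simulating it until it halts. The converse implications follow from Propositions~\ref{prop:scheme} and~\ref{prop:compile}.
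\end{proof}

One consequence is that a whole class of global readouts is redundant.

\begin{corollary}\label{cor:readout}
Extend halting GNNs by letting $\mathrm{Comb}$ read, in every round, an arbitrary function of the set $\{h_t(v)\mid v\in G\}$, such as its coordinatewise maximum. Every classifier defined in this way is defined by a simple halting GNN without readout.
\end{corollary}

\begin{proof}
Let $G\equiv H$. By induction on $t$, bisimilar nodes have equal vectors and the two graphs have the same set of vectors. So the classifier is invariant, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{The halting time}\label{sec:time}

The translations between networks and voting schemes preserve time up to a polynomial. This gives a description of polynomial halting time that does not mention message passing.

\begin{theorem}\label{thm:poly}
A classifier is definable by a rational GNN with polynomial halting time if and only if it is defined by an efficient voting scheme in which $\tau(G)$ is bounded by a polynomial in $|G|$. In particular, a local classifier is definable by such a GNN if and only if it is computable in polynomial time.
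\end{theorem}

\begin{proof}
The first claim follows from Propositions~\ref{prop:easy} and~\ref{prop:compile}. A scheme of this kind can be evaluated in polynomial time by trying the indices in turn. Conversely, for a local polynomial-time classifier $C$, take $\beta_t=C$ for all $t$.
\end{proof}

Every \mml\ sentence defines a local polynomial-time classifier, so this contains the main theorem of \citet{bollen}, with its polynomial bound. For classifiers that are not local, the exponential enumeration of Section~\ref{sec:encode} cannot be avoided in general.

\begin{theorem}\label{thm:tight}
Every invariant classifier is defined by a simple GNN with halting time $2^{O(n^2)}$ on graphs with $n$ nodes. Over three labels, there is an invariant polynomial-time classifier $C$ such that every halting GNN defining $C$ has, for every positive multiple $n$ of $3$, halting time at least $2^{n^2/18}-1$ on some graph with $n$ nodes.
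\end{theorem}

The lower bound allows arbitrary aggregation and combination functions over the reals.

\begin{proof}
The upper bound follows from Propositions~\ref{prop:scheme} and~\ref{prop:compile}.

For the lower bound, use the labels $a,b,c$. The \emph{$a$-height} of a node $v$ is the supremum of the lengths, counted in nodes, of the walks from $v$ on which every node is labeled $a$. Define $b$-height and $c$-height likewise. Let $S_a(G)$ be the set of pairs $(i,j)$ of positive integers such that some node of $a$-height $i$ has an out-neighbor of $c$-height $j$. Define $S_b(G)$ in the same way from $b$-heights, and put
\[
C(G,v)=|S_a(G)\cap S_b(G)|\bmod2.
\]
Heights are computable in polynomial time and agree on bisimilar nodes. Hence $C$ is invariant and computable in polynomial time.

Let $n=3m$. For $x,y\subseteq\{1,\dots,m\}^2$, let $G_{x,y}$ consist of three paths
\[
a_m\to\dots\to a_1,\qquad b_m\to\dots\to b_1,\qquad c_m\to\dots\to c_1,
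\]
labeled $a$, $b$ and $c$, with further edges $a_i\to c_j$ for $(i,j)\in x$ and $b_i\to c_j$ for $(i,j)\in y$. View $x$ and $y$ as vectors in $\mathbb F_2^{m^2}$, a space with $N=2^{m^2}$ elements. On $G_{x,y}$, the value of $C$ is the inner product $\langle x,y\rangle$.

Take a halting GNN that defines $C$. The vectors of the $a$- and $c$-nodes do not depend on $y$, and those of the $b$-nodes do not depend on $x$. Let $P_t$ be the set of $x$ for which all $a$- and $c$-nodes have halting bit $1$ in round $t$. Let $P'_t$ be the set of $y$ for which all $b$-nodes do.

We construct sets $U_t,V_t$ of size at least $N-t\sqrt N$ such that the halting time is at least $t$ for all $(x,y)\in U_t\times V_t$. Let $U_0$ and $V_0$ be the whole space. Given $U_t$ and $V_t$, put $U=U_t\cap P_t$ and $V=V_t\cap P'_t$. On $U\times V$ the halting time is exactly $t$. There, $\langle x,y\rangle$ is the output of $a_1$ in round $t$, which does not depend on $y$. So for any $y_0\in V$, the sets $U$ and $V-y_0$ span orthogonal subspaces. Their dimensions sum to at most $m^2$, whence $|U|\,|V|\le N$. This also holds if $V$ is empty. Thus one of $U,V$ has at most $\sqrt N$ elements. Remove that set from $U_t$ or $V_t$, respectively, and keep the other side unchanged. No remaining pair halts in round $t$, so this defines $U_{t+1}$ and $V_{t+1}$.

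Both sets are nonempty for every integer $t<\sqrt N$. Hence some $G_{x,y}$ has halting time at least $\sqrt N-1=2^{n^2/18}-1$.
\end{proof}

With a global maximum readout, this classifier needs only polynomially many rounds: compute the finite heights, then query the pairs $(i,j)$ one at a time. So the readout of Corollary~\ref{cor:readout} adds no expressive power, but it can save exponentially many rounds.

\section{Halting recurrent GNNs and MSO}\label{sec:mso}

In this section, labels are sets of proposition symbols drawn from a finite set. Recall that \mml\ is built from literals and variables by $\wedge$, $\vee$, least and greatest fixpoints, the modalities $\Diamond_k\varphi$ (``at least $k$ out-neighbors satisfy $\varphi$'', for $k\ge1$), and their duals. Let \mmlE\ be its extension with the global modality $\mathsf E\varphi$ (``some node of the graph satisfies $\varphi$'') and its dual. A classifier is \emph{MSO-definable} if an MSO formula with one free node variable defines it on all finite graphs.

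\begin{theorem}\label{thm:mso}
For a classifier $C$ the following are equivalent.
\begin{enumerate}
\item $C$ is MSO-definable and is definable by a halting GNN.
\item $C$ is MSO-definable and invariant.
\item $C$ is definable by a Boolean combination of sentences $\psi$ and $\mathsf E\psi$ with $\psi\in\mml$.
\item $C$ is definable in \mmlE.
\item $C$ is MSO-definable and is definable by a rational GNN with polynomial halting time.
\end{enumerate}
\end{theorem}

The proof uses the graded form of the finite Janin--Walukiewicz theorem. We derive it from the work of \citet{cdk} in the Appendix.

\begin{proposition}\label{prop:jw}
Every local MSO-definable classifier is definable in \mml.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:mso}]
The implications $(5)\Rightarrow(1)$ and $(3)\Rightarrow(4)$ are immediate, and $(1)\Rightarrow(2)$ follows from Proposition~\ref{prop:easy}.

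$(4)\Rightarrow(2)$. The usual translation embeds \mmlE\ into MSO. Let $G\equiv H$. Say that sets $S$ in $G$ and $S'$ in $H$ \emph{match} if $v\in S\Leftrightarrow w\in S'$ whenever $(G,v)\sim(H,w)$. Literals define matching sets. The connectives and modalities preserve matching; for $\mathsf E$ and its dual this uses $G\equiv H$. So do fixpoints, since they are reached by finitely many iterations.

$(3)\Rightarrow(5)$. MSO-definability is clear. Let $\psi_1,\dots,\psi_s$ be the sentences that occur under $\mathsf E$. List the subsets $I_0,\dots,I_{2^s-1}$ of $\{1,\dots,s\}$ in order of cardinality. At index $t<2^s$, a node vetoes if it satisfies some $\psi_i$ with $i\notin I_t$. Otherwise it evaluates the Boolean combination, taking $\mathsf E\psi_i$ to be true exactly for $i\in I_t$. It vetoes all later indices. The first set to pass is the set of those $i$ for which $\psi_i$ holds somewhere. This scheme is efficient and defines $C$, so Theorem~\ref{thm:poly} applies.

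$(2)\Rightarrow(3)$. Add a proposition symbol $*$. For a pointed graph $(H,r)$ over the enlarged set of symbols, let $H^r$ be the subgraph induced by the nodes reachable from $r$ in at least one step, with $*$ erased. Let $C'(H,r)=1$ if and only if $r$ has an out-neighbor $u$ that carries $*$ and satisfies $C(H^r,u)=1$. Then $C'$ is MSO-definable. It is also local. Indeed, a graded bisimulation containing $(r_1,r_2)$ pairs the starred out-neighbors of $r_1$ with those of $r_2$, and restricts to a total surjective one between $H_1^{r_1}$ and $H_2^{r_2}$. By Proposition~\ref{prop:jw}, some \mml\ sentence $\theta$ defines $C'$.

Every \mml\ sentence is equivalent to a Boolean combination of proposition symbols and sentences $\Diamond_k\psi$: put it into guarded form and unfold the fixpoints that are not under a modality. Write $\theta$ in this way, with modal components $\Diamond_{k_i}\psi_i$. Choose $K\ge1$ with $K\ge k_i$ for all $i$.

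Given $(G,v)$, build a graph $H$ from $K$ disjoint copies of $G$ and two new nodes. The node $v^*$ has label $G(v)\cup\{*\}$ and the same out-neighbors as $v$ has in the first copy. The node $r$ has the empty label and an edge to every other node. Then $H^r\equiv G$ and $(H^r,v^*)\sim(G,v)$. Hence $C(G,v)=1$ if and only if $\theta$ holds at $r$.

Let $\psi_i^0$ be $\psi_i$ with $*$ replaced by false. A copy of a node of $G$ satisfies $\psi_i$ in $H$ exactly when the original satisfies $\psi_i^0$ in $G$. Next, write $\psi_i$ as a Boolean combination as above, and obtain $\psi_i^1$ by replacing $*$ by true outside the modalities and by false inside them. Then $v^*$ satisfies $\psi_i$ exactly when $v$ satisfies $\psi_i^1$. Since there are $K\ge k_i$ copies, $\Diamond_{k_i}\psi_i$ holds at $r$ if and only if $(G,v)$ satisfies
\[
\mathsf E\psi_i^0\vee\psi_i^1\quad\text{(if $k_i=1$)},\qquad\qquad
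\mathsf E\psi_i^0\quad\text{(if $k_i>1$)}.
\]
All proposition symbols are false at $r$. Substituting into $\theta$ gives the required definition of $C$.
\end{proof}

On strongly connected graphs, $\mathsf E\psi$ is equivalent to $\mu Y.(\psi\vee\Diamond_1Y)$. So on those graphs every MSO classifier of a halting GNN agrees with a \mml\ sentence, as Bollen et al.\ anticipated. On general graphs the global modality cannot be omitted, since $\mathsf Ep$ is not local.

\section{Concluding remarks}\label{sec:conclusion}

The global halting condition was introduced to obtain termination without knowledge of the graph size. It turns out to make simple recurrent GNNs complete for their invariance class. It also provides a form of global communication that is as expressive as a set-based readout, although it can be exponentially slower. Within MSO, this communication amounts to the global modality and costs only polynomially many rounds.

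Two questions remain. First, our networks use growing precision, and we have not determined which invariant classifiers can be computed with a fixed floating-point format. Second, the polynomial bound on $\tau$ in Theorem~\ref{thm:poly} is a semantic condition. It would be interesting to find a logic with an effective syntax for exactly the classifiers with polynomial halting time.

\appendix

\section{Proof of Proposition~\ref{prop:jw}}

\subsection{Results that we use}

Let $\Sigma$ be a finite ranked alphabet. A \emph{system} is a finite rooted structure in which every node has a symbol from $\Sigma$ and a tuple of successors whose length is the rank of that symbol. A \emph{regular tree} is the unfolding $\unf(S)$ of a system $S$.

\begin{fact}[\citealp{cdk}]\label{fact:cdk}
Let $\chi$ be an MSO sentence whose truth in a system $S$ depends only on $\unf(S)$. Then there is a nondeterministic parity tree automaton that, for every system $S$, accepts $\unf(S)$ if and only if $S\models\chi$.
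\end{fact}

This is the logical form of their algebraic theorem, by which a language of regular trees is regular if it is recognized by a tree algebra that is finite in each rank. The algebra for $\chi$ is the usual syntactic one. Identify two systems with $j$ exits if substituting either of them for a node of rank $j$, in any system, gives $\chi$ the same truth value. This equivalence contains equality of unfoldings. It is a congruence, because nodes can be substituted one at a time. It has finite index in each rank, because the truth value depends only on the MSO type, of bounded quantifier rank, of the substituted system.

\begin{fact}[\citealp{wal,jl}]\label{fact:trees}
On unordered, possibly infinite trees, every MSO sentence is equivalent to a \mml\ sentence evaluated at the root.
\end{fact}

We also use four textbook results \citep{thomas,libkin}. A nonempty regular tree language contains a regular tree (Rabin). The winner of a finite game with an $\omega$-regular condition has a finite-memory winning strategy (B\"uchi--Landweber). The rank-$q$ MSO type of a disjoint union is determined by the rank-$q$ types of its parts. Finally, all sufficiently large finite sets without structure have the same rank-$q$ type.

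\subsection{Multigraphs and counting automata}

Fix a local MSO-definable classifier $C$. A \emph{multigraph} $M$ is a finite rooted labeled graph in which parallel edges are allowed. Its unfolding $\unf(M)$ is an unordered tree, with one child for each outgoing edge. Pointed graphs with isomorphic unfoldings are bisimilar. So we may define $C(M)$ as the value of $C$ on any pointed graph with unfolding $\unf(M)$.

One such graph is the \emph{edge graph} of $M$. Its nodes are the edges of $M$, together with an extra edge that enters the root and serves as the distinguished node. An edge gets the label of its target, and its out-neighbors are the edges that leave its target.

\begin{lemma}\label{lem:threshold}
There is $K\ge1$ such that $C(M)$ does not change when edge multiplicities that are at least $K$ are replaced by other values that are at least $K$.
\end{lemma}

\begin{proof}
It suffices to change one multiplicity. The parallel edges concerned have the same label, the same in-neighbors and the same out-neighbors in the edge graph. Mark those neighbors in the rest of the edge graph by two unary predicates. The edge graph is then definable without quantifiers in the disjoint union of this marked rest and an unstructured set, and only the size of that set depends on the multiplicity. Let $q$ be the quantifier rank of a formula defining $C$. Choose $K$ so that all finite sets of size at least $K$ have the same rank-$q$ type.
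\end{proof}

A \emph{counting automaton} has a finite set $Q$ of states, an initial state, a priority for each state, and an arbitrary set $\Delta_{q,a}\subseteq\nats^Q$ for each state $q$ and label $a$. A run assigns states to the nodes of a finitely branching unordered tree, with the initial state at the root. At a node with state $q$ and label $a$, the vector that counts the children in each state must belong to $\Delta_{q,a}$. The run is accepting if, on every infinite branch, the largest priority seen infinitely often is even.

\begin{lemma}\label{lem:automata}
For each $b\in\bools$ there is a counting automaton $\mathcal A^b$ that, for every multigraph $M$, accepts $\unf(M)$ if and only if $C(M)=b$.
\end{lemma}

\begin{proof}
Let $\Sigma$ contain each label as a unary symbol, a binary symbol $\cons$, and a constant $\nil$. An \emph{encoding} of a finitely branching tree is obtained by ordering the children of every node, and writing a node with label $a$ and children $x_1,\dots,x_d$ as
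\begin{equation}\label{eq:term}
a(\cons(x_1,\cons(x_2,\dots\cons(x_d,\nil)\dots))).
\end{equation}
Call a system \emph{proper} if its unfolding is an encoding. This is an MSO condition: on the reachable part, the symbols must follow the pattern \eqref{eq:term}, and every list must reach $\nil$.

In a proper system $S$, define a graph on the root and the reachable $\cons$-nodes. The \emph{head} of a $\cons$-node is its first successor, and the root is its own head. A node is labeled by the symbol of its head. Its out-neighbors are the $\cons$-nodes of the list below its head. These are pairwise distinct, since the list ends. This graph is MSO-definable in $S$, and its unfolding from the root is the tree encoded by $\unf(S)$. Therefore the statement ``$S$ is proper, and $C$ has value $b$ at the root of this graph'' is expressible in MSO and depends only on $\unf(S)$. Let $\mathcal P$ be the automaton that Fact~\ref{fact:cdk} provides for it.

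The states of $\mathcal A^b$ are the pairs $(q,\pi)$ of a state and a priority of $\mathcal P$, and $(q,\pi)$ has priority $\pi$. The initial state is that of $\mathcal P$, paired with any priority. Consider a partial run of $\mathcal P$ on a term \eqref{eq:term} that starts in $q$. It determines for each $x_i$ a pair $(q_i,\pi_i)$, consisting of the state at $x_i$ and the largest priority on the path to $x_i$. Let $\Delta_{(q,\pi),a}$ consist of the vectors that count these pairs, over all $d$ and all such partial runs. Since lists are finite, the infinite branches of a tree correspond to those of its encoding. Thus $\mathcal A^b$ accepts a tree exactly when $\mathcal P$ accepts one of its encodings.

If $C(M)=b$, then ordering the edges at each node of $M$ gives a regular encoding of $\unf(M)$, which $\mathcal P$ accepts. Conversely, suppose that $\mathcal P$ accepts some encoding of $\unf(M)$. The encodings of $\unf(M)$ form a regular tree language, since an automaton can keep the current node of $M$ and the set of its edges still to be listed. By Rabin's theorem, $\mathcal P$ accepts a regular encoding, and so $C(M)=b$.
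\end{proof}

\subsection{Bounding the counting}

The transitions of $\mathcal A^1$ may depend on arbitrarily large counts. We use $\mathcal A^0$ to show that this dependence can be removed.

\begin{proof}[Proof of Proposition~\ref{prop:jw}]
Let $Q^b$ and $\Delta^b$ be the states and transitions of $\mathcal A^b$. Take $K$ from Lemma~\ref{lem:threshold} and put $L=K|Q^0|$. Obtain $\widehat{\mathcal A}$ from $\mathcal A^1$ by enlarging each $\Delta^1_{q,a}$ to the set $\widehat\Delta_{q,a}$ of all vectors that agree with one of its members after all entries are truncated at $L$. Clearly $\widehat{\mathcal A}$ accepts $\unf(M)$ when $C(M)=1$. We claim that it rejects $\unf(M)$ when $C(M)=0$.

Suppose not, so that $\widehat{\mathcal A}$ and $\mathcal A^0$ accept a common tree. Consider the following game on $Q^1\times Q^0$, which starts at the pair of initial states. At $(q,q')$, Builder chooses a label $a$ and a matrix $u\in\nats^{Q^1\times Q^0}$ whose vector of row sums is in $\widehat\Delta_{q,a}$ and whose vector of column sums is in $\Delta^0_{q',a}$. The opponent then moves to a pair $(p,p')$ with $u(p,p')>0$. A player who cannot move loses. Builder wins an infinite play if it satisfies both parity conditions.

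The two accepting runs give Builder a winning strategy. Only the support of $u$ affects the play, so we may keep one move for each position and support. The game is then finite, and Builder has a finite-memory winning strategy.

This strategy defines a multigraph $H$ on the reachable pairs of a position and a memory state. A node at which Builder plays $(a,u)$ has label $a$. For each $(p,p')$, it has $u(p,p')$ parallel edges to the node reached when the opponent chooses $(p,p')$. Different choices lead to different nodes. The second components of the positions form an accepting run of $\mathcal A^0$ on $\unf(H)$, so $C(H)=0$.

We now adjust the multiplicities. At a node with position $(q,q')$ and move $(a,u)$, choose $z\in\Delta^1_{q,a}$ that agrees with the row sums of $u$ after truncation at $L$. Suppose that the sum of row $p$ differs from $z(p)$. Then both are at least $L=K|Q^0|$, so some entry of the row is at least $K$. Truncate all entries of the row at $K$. Its sum is now at most $L\le z(p)$. Raise an entry equal to $K$ until the sum is $z(p)$.

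Doing this for all rows at all nodes gives a multigraph $H'$. Only multiplicities of at least $K$ have changed, and they remain at least $K$. Hence $C(H')=0$ by Lemma~\ref{lem:threshold}. On the other hand, the row sums in $H'$ satisfy the transitions of $\mathcal A^1$, and $H'$ has the same sequences of nodes along paths as $H$. So the first components form an accepting run of $\mathcal A^1$, and $C(H')=1$. This contradiction proves the claim.

The transitions of $\widehat{\mathcal A}$ count only up to $L$, so acceptance by $\widehat{\mathcal A}$ is expressible in MSO on trees. By Fact~\ref{fact:trees} it is expressed by a \mml\ sentence. This sentence has the same truth value on a pointed graph and on its unfolding, and therefore defines $C$.
\end{proof}

\end{document}
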